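# Every data distribution admits a nonlinear feature map for learning from few examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric theories of few-shot learning assume a feature map under which the data resemble a high-dimensional Euclidean ball. We show that a suitable map always exists. Let the old data follow an arbitrary distribution on $\mathbb R^n$. Consider all new classes that a hyperplane separates, with a fixed margin in an arbitrary norm, from all but a fraction $e^{-cn}$ of the old data. We construct one feature map, depending on the old distribution only, under which a kernel prototype rule learns each such class from a number of examples independent of $n$, with an exponentially small probability of forgetting. No density, moment, independence or convexity conditions are imposed. For a wide margin and an exceptional fraction $e^{-t}$, the number of examples is $(n/t)^2$ up to a logarithmic factor, and any algorithm needs order $n/t$. Affine feature maps cannot produce this geometry.

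## Notation

- $(x,y)$ and $\|x\|$ denote the inner product and norm of the Euclidean space under discussion, and $\mathbb B$ is its closed unit ball;
- $K^\circ=\{\theta:\ (\theta,x)\le1\text{ for all }x\in K\}$ is the polar of a symmetric convex body $K$;
- $g$ is a standard Gaussian vector, and $\omega(T)=\mathbb E\sup_{x\in T}(g,x)$ is the Gaussian width of $T$;
- $N(T,s)$ is the least number of balls of radius $s$ covering $T$;
- $C$ stands for positive absolute constants which may change from line to line. The absolute constants $C_1,C_2,\dots$ are fixed within each argument.

## I. Introduction

A trained model can often acquire a new class from a handful of examples. In matching [1] and prototypical [2] networks this is done by mapping the data into a fixed feature space and comparing inner products there. Much of the explanation must therefore lie in the feature map.

Tyukin, Sutton and Gorban [3] gave conditions under which such a scheme succeeds. Pre-images of feature-space balls must obey a volume growth law with a large exponent, and both the old and the new data must have bounded densities on such pre-images. Spherical caps then carry exponentially little probability. They proposed these conditions as specifications for designing feature maps, and left their feasibility open. Later work examined standard kernels [4] and found that polynomial features can even reduce separability [5].

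Stochastic separation theorems cover clustered data [6] and, most recently, product and general log-concave distributions [7]. These results rely on structure in the distribution, and they concern separating given points or clusters from the rest. They do not provide a feature map in which an arbitrary class can be recognised from a few of its members.

Here we ask for which distributions such a map exists. The answer is that it exists for all of them, provided that the new class is linearly separable, with a margin, from all but an exponentially small part of the old data. Theorem 1 constructs a single map under which every cap has exponentially small probability, while every such class lies in a cap at a dimension-independent distance from the origin. Theorem 2 deduces the learning guarantees.

The result converts a margin in an arbitrary norm into a Euclidean margin. Without the rarity of the class this is impossible. The $n$ basis vectors in the $\ell_1$ ball are shattered with margin one, whereas $n$ points in a Hilbert ball cannot be shattered with a margin above $n^{-1/2}$. Further obstructions to Euclidean embeddings are given in [8], [9]. It is known that rarity helps an unrestricted learner, through a biased halving algorithm [10]. That counting argument does not yield a feature map (Remark 5).

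Our construction is inspired by Milman's ellipsoid and Pisier's regular version of it [11]. Lemma 1(b) is a local form of the classical $MM^*$ estimate, and uses the standard argument for $K$-convexity. Lemma 1(c) is a local counterpart of the optimal mean width bounds of Bizeul and Klartag [12], Bizeul [13], and Paouris and Pathak [14]. We prove it directly in the form we need. We also use Alon's rank argument [15], and a decomposition into dense balls similar to that in data-dependent hashing [16].

Section II states the problem and the classical results we use. Section III constructs the feature map, derives the learning guarantees and examines their limits. Section IV concludes.

## II. Preliminaries and problem formulation

We follow the setting of [3]. An existing classifier $F:\mathbb R^n\to\mathcal L$ operates on data drawn from a Borel probability measure $P_X$. The vectors may be raw inputs or latent representations in a network. A new class, with label $\ell_{new}\notin\mathcal L$, has an unknown distribution $P_Y$. The learner receives independent examples $x_1,\dots,x_k$ from $P_Y$. A feature map $\phi_n$ into a Hilbert space defines the kernel $\kappa_n(x,y)=(\phi_n(x),\phi_n(y))$.

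**Problem 1 (Design of a feature map).** Given $P_X$, find a map $\phi_n$, chosen before $P_Y$ is known, and a rule which builds from the examples a classifier $F_{new}$ whose test for the new class is linear in $\phi_n$. For every admissible $P_Y$ we require
$$P\big(F_{new}(x)=\ell_{new}\big)\ge p_n\quad\text{for }x\text{ drawn from }P_Y,$$
$$P\big(F_{new}(x)=F(x)\big)\ge p_e\quad\text{for }x\text{ drawn from }P_X .$$
The probabilities include the draw of the examples.

We use four classical results. In the first three, $T$ is a bounded subset of a Euclidean space.

**(T1) Sudakov's inequality** [17]. If $T$ contains $m$ points at mutual distances at least $s$, then $s\sqrt{\ln m}\le C\omega(T)$. Hence $\ln N(T,s)\le C\omega(T)^2/s^2$.

**(T2) The $M^*$ bound** [17]. For each positive integer $j$ less than the dimension, some subspace $E$ of codimension $j$ satisfies $\operatorname{diam}(T\cap E)\le C\omega(T)/\sqrt j$.

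**(T3) The majorising measure theorem** [18]. There are sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ such that
$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(z,T_j)\le C\omega(T)\quad\text{for all }z\in T.$$

**(T4) Lieb's convexity theorem** [19]. The function
$$Q(A,D)=\int_0^\infty\operatorname{tr}\big[D(A+sI)^{-1}D(A+sI)^{-1}\big]\,ds$$
is jointly convex in the positive definite matrix $A$ and the symmetric matrix $D$. It is the second derivative, in the direction $D$, of the convex function $\Psi(A)=\operatorname{tr}(A\ln A)$.

## III. Main results

Call an affine function $f:\mathbb R^n\to\mathbb R$ *$t$-selective* if
$$P_X(|f|>1)\le e^{-t}.$$
We make no assumption on $P_X$, and one assumption on $P_Y$, with parameters $t,\gamma>0$.

**Assumption 1.** There is a $t$-selective affine function $f$ such that $f\ge1+\gamma$ almost surely under $P_Y$.

The function $f$ is unknown, and may be different for each new class.

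**Remark 1.** Assumption 1 is affine invariant and covers margins in every norm. Suppose that all data lie in the unit ball of some norm. Let $f_0$ have dual norm at most one, with $P_X(f_0>b)\le e^{-t}$ and $f_0\ge b+\gamma$ on the new class. Then $b\le 1$, and $f=f_0+1-b$ satisfies the assumption.

Throughout, $\sqrt n\le t\le n$ and $n$ exceeds a sufficiently large absolute constant. A value $t>n$ may be replaced by $n$. We put
$$d=n+1,\qquad\tau=t/20,\qquad\lambda=d/\tau,\qquad L=\ln\lambda,\qquad R=\lambda^2 .$$
Thus $\lambda$ is of order $n/t$. Since $20\le\lambda\le800\tau$, every fixed power of $\lambda$ is negligible compared with $e^\tau$.

Section III-A finds a Euclidean structure adapted to an arbitrary convex body. Section III-B associates a convex body with $P_X$ and divides it into concentrated cells. The feature map is built in Section III-C and applied to Problem 1 in Section III-D. Section III-E gives lower bounds. The statements of the theorems can be read without the first two subsections.

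### A. A Euclidean structure for an arbitrary convex body

**Lemma 1 (Local widths).** Let $K$ be a symmetric convex body in a real vector space $V$ of dimension at most $d$. Let $M\ge3$ and $r=\sqrt{dM}$. There is an inner product on $V$ for which

(a) $\omega(K^\circ\cap r\mathbb B)\le2d$;

(b) $\omega(K\cap s\mathbb B)\le C\ln(2+sr)$ for all $s>0$;

(c) $\omega(K\cap s\mathbb B)\le3\big(s^2d\sqrt{\ln M}\big)^{1/3}$ for all $s\ge d^{-1/2}$.

*Proof of Lemma 1.* Start with any inner product, and choose $a$ with $a^{-1}\mathbb B\subset K^\circ\subset a\mathbb B$. For a symmetric matrix $A$, let $y(g)$ be the point of $e^AK^\circ$ nearest to $Mg$. Then
$$(Mg-y,\ z-y)\le0\quad\text{for all }z\in e^AK^\circ. \tag{1}$$
The nearest point map is the 1-Lipschitz gradient of a convex function. So the Jacobian $\Gamma(g)$ of $y$ is symmetric, with $0\preceq\Gamma\preceq MI$. Gaussian integration by parts gives
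$$H(A):=\mathbb E\,y(g)g^{T}=\mathbb E\,\Gamma(g),$$
and $H$ is continuous in $A$ by dominated convergence.

Let $v$ be a unit eigenvector of $A$ with eigenvalue $\xi$. Since $|(y,v)|\le ae^\xi$, we have $(Hv,v)\le ae^\xi$. Taking $z=\pm a^{-1}e^\xi v$ in (1) gives
$$|(Mg-y,v)|\le ae^{-\xi}(Mg-y,y)\le ae^{-\xi}M^2\|g\|^2.$$
Hence $(Hv,v)$, which lies in $[0,M]$, tends to $0$ as $\xi\to-\infty$ and to $M$ as $\xi\to+\infty$, uniformly in $A$. It follows that $\xi\,((Hv,v)-1)-|\xi|/2$ is bounded below uniformly in $A$. Summing over an eigenbasis, we get $\operatorname{tr}[A(H(A)-I)]>0$ on a large sphere in the space of symmetric matrices. By Brouwer's theorem, $H(A)=I$ for some $A$.

Replacing $K$ by $e^{-A}K$ amounts to changing the inner product. We may thus assume that $y(g)$ is the point of $K^\circ$ nearest to $Mg$, and that
$$\mathbb E\,y(g)g^T=\mathbb E\,\Gamma=I. \tag{2}$$

*Part (a).* The point $y$ maximises $(g,\theta)-\|\theta\|^2/(2M)$ over $K^\circ$. Therefore
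$$\omega(K^\circ\cap r\mathbb B)\le\mathbb E(g,y)+r^2/(2M)\le2d.$$
Also, (1) with $z=0$ gives $\mathbb E\|y\|^2\le M\,\mathbb E(g,y)\le r^2$.

For the other parts, let $U_\sigma h(g)=\mathbb E_{g'}h(\sigma g+\sqrt{1-\sigma^2}\,g')$, where $g'$ is an independent copy of $g$. By convexity, $U_\sigma y$ takes values in $K^\circ$. Thus, for every measurable $x:V\to K$,
$$\psi(\sigma):=\mathbb E\big(U_\sigma y(g),x(g)\big)\in[-1,1]\quad\text{for }|\sigma|\le1. \tag{3}$$
Since $y$ is odd, $\psi(0)=0$.

*Part (b).* Let $x(g)$ maximise $(g,\cdot)$ over $K\cap s\mathbb B$. The Hermite expansion gives $\psi(\sigma)=\sum_ja_j\sigma^j$, where $\sum_j|a_j|\le sr$ by the Cauchy–Schwarz inequality. By (2), the linear part of $y$ is $g$, so $a_1=\omega(K\cap s\mathbb B)$.

Put $p=\lceil\log_2(2+sr)\rceil$. By (3), the polynomial $\sum_{j\le p}a_j(\sigma/2)^j$ is bounded by $2$ in absolute value on $[-1,1]$. Bernstein's inequality bounds its derivative at zero by $2p$. Hence $a_1\le4p$.

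*Part (c).* We first show that
$$\mathbb E\,\Psi(U_\sigma\Gamma)\le\sigma^2\,\mathbb E\,\Psi(\Gamma)\le\sigma^2(\dim V)\ln M,\qquad 0\le\sigma<1. \tag{4}$$
Let $W_h$ be a standard Brownian motion in $V$, let $\varepsilon>0$, and put $A_h=\mathbb E[\Gamma(W_1)\mid W_h]+\varepsilon I$. Then $A_h$ has the law of $U_{\sqrt h}\Gamma+\varepsilon I$. For $h<1$ we have $dA_h=\sum_iD_{i,h}\,dW^i_h$. The matrices $D_{i,h}$ are spatial derivatives of the heat extension of $\Gamma$, evaluated at $W_h$, and so are martingales too. Itô's formula gives
$$\frac{d}{dh}\mathbb E\,\Psi(A_h)=\frac12\sum_i\mathbb E\,Q(A_h,D_{i,h}).$$
By (T4) and Jensen's inequality this derivative is non-decreasing. So $\mathbb E\Psi(A_h)$ is convex on $[0,1)$. It is also at most $\mathbb E\Psi(A_1)$, by convexity of $\Psi$. Consequently
$$\mathbb E\Psi(A_h)\le(1-h)\Psi((1+\varepsilon)I)+h\,\mathbb E\Psi(A_1).$$
Letting $\varepsilon\to0$ proves the first inequality in (4). The second follows from $\Gamma\preceq MI$ and (2).

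A uniformly chosen eigenvalue $\zeta$ of $U_\sigma\Gamma(g)$ therefore satisfies $\mathbb E\zeta=1$ and $\mathbb E\,\zeta\ln\zeta\le\sigma^2\ln M$. Pinsker's inequality yields the trace norm bound
$$\mathbb E\|U_\sigma\Gamma-I\|_{\rm tr}\le\sigma d\sqrt{2\ln M}.$$

Now let $x(g)$ be the point of $K$ nearest to $\nu g$, where $\nu>0$. Its Jacobian $G$ satisfies $0\preceq G\preceq\nu I$. Put $\alpha=\mathbb E\operatorname{tr}G=\mathbb E(g,x)$. Differentiating the Hermite expansion of $\psi$ gives
$$\psi'(\sigma)=\mathbb E\operatorname{tr}[(U_\sigma\Gamma)G]\ge\alpha-\nu\sigma d\sqrt{2\ln M}.$$
Integrating and using (3), we obtain $\alpha\le1/\sigma+\nu\sigma d\sqrt{\ln M}$ for $0<\sigma\le1$. As in part (a),
$$\omega(K\cap s\mathbb B)\le\alpha+\frac{s^2}{2\nu}\le\frac1\sigma+\nu\sigma d\sqrt{\ln M}+\frac{s^2}{2\nu}.$$
Let $q=(s^2d\sqrt{\ln M})^{1/3}\ge1$, and choose $\sigma=1/q$ and $\nu=s^2/q$. The right-hand side is then $5q/2$. $\square$

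**Lemma 2 (Coverings).** For the inner product of Lemma 1,
$$\ln N(K,s)\le Cs^{-2}\ln^2(2+sr),\qquad s>0, \tag{5}$$
$$\ln N(K,s)\le C\big(d\sqrt{\ln M}/s\big)^{2/3},\qquad s\ge d^{-1/2}. \tag{6}$$
Moreover, for each $\eta\in(0,1)$ there is a finite set $\mathcal N\subset V$ with
$$K^\circ\subset\mathcal N+\eta K^\circ+3(K^\circ\cap r\mathbb B),\qquad\ln|\mathcal N|\le C\Big(1+\frac dM\Big)\ln\frac3\eta. \tag{7}$$

*Proof of Lemma 2.* The part of $K$ inside a ball of radius $2s$ lies in a translate of $2(K\cap2s\mathbb B)$. By (T1),
$$\ln N(K,s)\le\ln N(K,2s)+C\omega(K\cap2s\mathbb B)^2/s^2.$$
Iterate, and sum the series using Lemma 1(b) or 1(c). This gives (5) and (6).

By (T2) and Lemma 1(a), there is a subspace $E$ of codimension $j\le C(1+d/M)$ such that $K^\circ\cap r\mathbb B\cap E$ has diameter less than $r$. Here $E=\{0\}$ is allowed. By convexity, $K^\circ\cap E\subset r\mathbb B$.

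The image of $K^\circ$ in $V/E$ has an $\eta$-net, in the norm it defines, with at most $(3/\eta)^j$ points. Lift this net to $\mathcal N\subset K^\circ$. For each $\theta\in K^\circ$ there are then $\theta_0\in\mathcal N$ and $\theta'\in K^\circ$ with $\theta-\theta_0-\eta\theta'\in E\cap3K^\circ$. This proves (7). $\square$

### B. Concentration in an arbitrary distribution

Identify $x\in\mathbb R^n$ with the vector in $\mathbb R^d$ obtained by appending the coordinate $1$, and write $P=P_X$. The $t$-selective functions become a set $\Theta$ of linear functionals on $\mathbb R^d$. Define
$$K=\{x\in\mathbb R^d:\ |f(x)|\le1\text{ for all }f\in\Theta\},\qquad V=\operatorname{span}K.$$
The set $\Theta$ contains a neighbourhood of zero, so $K$ is a symmetric convex body in $V$. By the *mean* of a set $A$ we mean the mean of $P(\cdot\mid A)$.

**Lemma 3 (Localisation).** We have $P(RK)\ge1-e^{-\tau}$. If a Borel set $A\subset RK$ has $P(A)\ge e^{-10\tau}$, then its mean lies in $\frac98K$.

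*Proof of Lemma 3.* Suppose that the complement of $RK$ has probability greater than $e^{-\tau}$. Draw $m=\lceil e^\tau\rceil$ independent points $z_i$ from $P$ conditioned on this complement. Let $f_i$ be the first member of a fixed countable dense subset of $\Theta$ with $|f_i(z_i)|>R$.

For $i\ne j$, the event $|f_i(z_j)|>1$ has probability at most $e^{-19\tau}$. So for some outcome none of these events occurs. The matrix with entries $f_i(z_j)/f_i(z_i)$ then has rank at most $d$, unit diagonal, and other entries bounded by $1/R$ in absolute value.

Raise its entries to the power $p=\lfloor\tau/(4L)\rfloor\ge\tau/(8L)$, and note that $R^{2p}\le m$. The new matrix has trace $m$ and squared Frobenius norm at most $2m^2R^{-2p}$. Its rank is therefore at least $R^{2p}/2$. Counting monomials shows that its rank is at most $\binom{d+p}p\le(e(1+d/p))^p$. Hence
$$\lambda^4=R^2\le2e(1+8\lambda\ln\lambda),$$
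which is false for $\lambda\ge20$.

For the second claim, let $c$ be the mean of $A$ and let $f\in\Theta$. Then $|f(c)|\le1+Re^{-t}/P(A)\le9/8$. $\square$

Given an inner product on $V$, call $s>0$ a *capture radius* if every Borel set $A\subset RK$ with $P(A)\ge e^{-\tau}$ meets some ball of radius $s$ in probability at least $e^{-5\tau}$.

**Lemma 4 (Concentrated cells).** Let $s$ be a capture radius. There are finitely many disjoint Borel sets $S\subset RK$, called cells, of total probability at least $1-2e^{-\tau}$, with the following properties. Each cell has $P(S)\ge e^{-7\tau}$, has mean $c_S\in\frac98K$, and lies within distance $2s$ of $c_S$. For all $v\in V$ and $\delta>0$,
$$P\big((v,x-c_S)>2s\delta\|v\|\ \big|\ S\big)\le24e^{-\tau\delta^2}. \tag{8}$$

*Proof of Lemma 4.* It suffices to find one cell in any Borel set $A\subset RK$ with $P(A)\ge e^{-\tau}$. We can then remove cells from $RK$ until the remainder has probability below $e^{-\tau}$.

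Let $J$ be the supremum of
$$P\big(A\cap(z+as\mathbb B)\big)e^{-\tau a^2}$$
over $z\in V$ and $a\in[0,1]$. Then $J\ge e^{-6\tau}$. Choose $z,a$ giving a value of at least $J/2$, and put $S=A\cap(z+as\mathbb B)$. Thus $P(S)\ge e^{-7\tau}$ and $S\subset c_S+2s\mathbb B$. By Lemma 3, $c_S\in\frac98K$.

Let $\|v\|=1$. The set $\{x\in S:(v,x-z)>\delta s\}$ is empty if $\delta\ge a$. Otherwise it lies in the ball of radius $s\sqrt{a^2-\delta^2}$ about $z+\delta sv$. Its probability is therefore at most
$$Je^{\tau(a^2-\delta^2)}\le2P(S)e^{-\tau\delta^2}.$$
Integrating over $\delta$ gives $\|c_S-z\|\le s\sqrt{\pi/\tau}$. If $\delta\ge\sqrt{\pi/\tau}$, then $(v,x-c_S)>2s\delta$ implies $(v,x-z)>s\delta$, and (8) follows. For smaller $\delta$ the right-hand side of (8) exceeds $24e^{-\pi}>1$. $\square$

### C. A law of high dimension for every distribution

**Theorem 1 (Existence of the feature map).** Let $P_X$ be any Borel probability measure on $\mathbb R^n$, and let $\gamma>0$. There is a Borel map $\phi_n$ from $\mathbb R^n$ into the unit ball of $\mathbb R^{n+2}$, depending only on $P_X,t,\gamma$, with the following properties.

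(i) For every unit vector $u$ and every $\delta>0$,
$$P_X\big((u,\phi_n(x))>\delta\big)\le28e^{-\beta\delta^2}.$$

(ii) For every $t$-selective affine function $f$ there is a unit vector $u_f$ such that, for all $x\in\mathbb R^n$,
$$f(x)\ge1+\gamma\quad\Longrightarrow\quad(u_f,\phi_n(x))\ge\rho .$$

Here, with $\lambda=20(n+1)/t$,
$$\rho=\frac1{C\lambda\ln^{3/2}\lambda},\qquad\beta=\frac t{20}\qquad\text{if }\gamma\ge3,$$
$$\rho=\exp(-C\lambda^8/\gamma^2),\qquad\beta=\rho^2n\qquad\text{if }0<\gamma<3.$$

*Proof of Theorem 1.* In each case we apply Lemma 1 to $K$, find a capture radius $s$, and take the cells of Lemma 4. We then choose a Borel set $\mathcal E$ which contains all points outside the cells and has $P(\mathcal E)\le4e^{-\beta}$. The feature map takes values in $V\oplus\mathbb R$, a space of dimension at most $n+2$:
$$\phi_n(x)=\begin{cases}\dfrac{x-c_S}{2s}\oplus0,&x\in S\setminus\mathcal E,\\[2mm]0\oplus1,&x\in\mathcal E.\end{cases} \tag{9}$$
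Its norm is at most one, so (i) is trivial for $\delta\ge1$. For $\delta<1$, estimate (8) bounds the probability in (i) by $24e^{-\tau\delta^2}+4e^{-\beta}$. This proves (i), because $\beta\le\tau$.

It remains to choose $M$, $s$ and $\mathcal E$ so that (ii) holds. For $f\in\Theta$, let $\theta_f\in K^\circ$ represent the restriction of $f$ to $V$.

**The case $\gamma\ge3$.** Take $\eta=1/(16R)$ and $M=C_1\lambda L$, with $C_1$ so large that (7) gives $|\mathcal N|\le e^\tau$. Then $r=\lambda\sqrt{C_1\tau L}$. By (5), we have $N(K,s_0)\le e^\tau$ for $s_0=C_2L/\sqrt\tau$ and large $C_2$.

We claim that $s=C_3L/\sqrt\tau$ is a capture radius for large $C_3$. Let $A\subset RK$ have $P(A)\ge e^{-\tau}$. Some ball $B_1$ of radius $Rs_0$ satisfies $P(A\cap B_1)\ge e^{-2\tau}$. Let $\mu=P(\cdot\mid A\cap B_1)$, and let $c$ be its mean. Lemma 3 gives $c\in2K\cap B_1$, and hence
$$(2K\cap B_1)-c\subset T:=4(K\cap Rs_0\mathbb B).$$
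Put $h(g)=\sup_{z\in T}(g,z)$. By Lemma 1(b), $\mathbb Eh\le CL$.

For each $g$, the set $\{x\in A\cap B_1:(g,x-c)>h(g)\}$ has $P$-probability less than $e^{-10\tau}$. Otherwise its mean would lie in $2K\cap B_1$ by Lemma 3, contradicting the definition of $h$. Its $\mu$-probability is therefore at most $e^{-8\tau}$. For $m=\lceil e^\tau\rceil$ independent points $z_i$ from $\mu$, the Cauchy–Schwarz inequality gives
$$\mathbb E\max_i(g,z_i-c)\le\mathbb Eh+m\cdot2Rs_0\,e^{-4\tau}\le CL. \tag{10}$$

Suppose that every ball of radius $s$ had $\mu$-probability below $e^{-3\tau}$. With probability at least $1/2$, the $z_i$ would be at mutual distances greater than $s$. By (T1), the left-hand side of (10) would be at least $s\sqrt\tau/C=C_3L/C$. This is impossible for large $C_3$, and the claim follows.

Assign each $f\in\Theta$ to a point of $\mathcal N$ occurring in a decomposition (7) of $\theta_f$. This divides $\Theta$ into at most $e^\tau$ groups. Choose a representative $f_*$ in each group. Let $\mathcal E$ consist of the points outside the cells and the points where $|f_*|>1$ for some representative. Then
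$$P(\mathcal E)\le2e^{-\tau}+e^{-19\tau}. \tag{11}$$

For $f$ with representative $f_*$, we have
$$\theta_f-\theta_{f_*}=2\eta\theta'+v,\qquad\theta'\in K^\circ,\quad\|v\|\le6r.$$
Put $w_f=2sv\oplus7$. On $\mathcal E$ we have $(w_f,\phi_n)=7$. For $x\in S\setminus\mathcal E$ we have $(w_f,\phi_n(x))=(v,x-c_S)$, so that
$$\begin{aligned}|(w_f,\phi_n(x))-f(x)|&\le|f_*(x)|+|f(c_S)|+|f_*(c_S)|+2\eta|(\theta',x-c_S)|\\&\le1+\tfrac94+4\eta R=\tfrac72.\end{aligned} \tag{12}$$
Thus $f(x)\ge4$ implies $(w_f,\phi_n(x))\ge1/2$. Finally, $\|w_f\|\le12sr+7\le C\lambda L^{3/2}$. We take $1/(2\rho)$ equal to this last bound, and $u_f=w_f/\|w_f\|$.

**The case $\gamma<3$.** The error in (12) is now too large. We replace the common threshold $1$ by quantiles within each cell, and choose a separate scale of approximation for each $f$.

Put
$$M=\exp(C_1\lambda^8/\gamma^2),\qquad\rho=M^{-1/2},\qquad\beta=n/M,\qquad\eta=\gamma/(8R).$$
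The constant $C_1$ will be large, and no other constant below depends on it. If $\beta\le2$, a constant map onto a unit vector satisfies (i) and (ii). So assume $\beta>2$.

Let $b=d/\sqrt M\ge\beta$. Since $d>M$, estimate (7) gives $\ln|\mathcal N|\le b/4$ for large $C_1$. By (6), we have $N(K,s_0)\le e^\tau$ for $s_0=C_2\lambda^{3/2}\sqrt{(\ln M)/d}$. By the pigeonhole principle,
$$s=Rs_0=C_2\lambda^{7/2}\sqrt{(\ln M)/d}$$
is a capture radius.

Apply (T3) to $T=3(K^\circ\cap r\mathbb B)$, whose width is at most $6d$. Let $\mathcal J=\{j:\ b\le2^j\le\tau\}$. As $\tau/b=\sqrt M/\lambda$, we have $|\mathcal J|\ge\frac12\ln M$. For $j\in\mathcal J$, the set $\mathcal N_j=\mathcal N+T_j$ satisfies $\ln|\mathcal N_j|\le2^j$.

Let $f\in\Theta$. Decompose $\theta_f$ by (7), and choose the smallest term with index $j\in\mathcal J$ in the corresponding sum in (T3). This gives
$$\theta_f=\theta_0+\eta\theta'+v,\qquad\theta_0\in\mathcal N_j,\quad\theta'\in K^\circ,\quad\|v\|\le\frac{Cd}{2^{j/2}\ln M}. \tag{13}$$
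With $\delta_j=2\sqrt{2^j/\tau}$ and $C_1$ large, it follows that
$$2s\delta_j\|v\|\le\frac{Csd}{\sqrt\tau\,\ln M}\le\frac{C\lambda^4}{\sqrt{\ln M}}\le\frac\gamma4. \tag{14}$$
This step is the reason for Lemma 1(c): there are about $\ln M$ scales to choose from, while $s$ grows only as $\sqrt{\ln M}$.

We now define $\mathcal E$, independently of $f$. For each $j\in\mathcal J$, each $\theta_0\in\mathcal N_j$ and each cell $S$, let $q=q(j,\theta_0,S)$ be the least number with
$$P\big((\theta_0,x)>q\mid S\big)\le\exp(-2^{j+1}).$$
Let $\mathcal E$ consist of the points outside the cells and all the sets $\{x\in S:(\theta_0,x)>q(j,\theta_0,S)\}$. Then
$$P(\mathcal E)\le2e^{-\tau}+\sum_{j\in\mathcal J}\exp(-2^j)\le4e^{-\beta}.$$

Return to $f$ and (13), and fix a cell $S$. By selectivity, (8) and (14), a point $z$ drawn from $P(\cdot\mid S)$ satisfies both $f(z)\le1$ and $(-v,z-c_S)\le\gamma/4$, except with probability at most
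$$e^{-13\tau}+24\exp(-2^{j+2})\le\exp(-2^{j+1}).$$
Here we used $2\le2^j\le\tau$. Since $\eta|(\theta',z)|\le\gamma/8$ on $RK$, we conclude that
$$q(j,\theta_0,S)\le1+3\gamma/8-(v,c_S).$$
If $x\in S\setminus\mathcal E$ and $f(x)\ge1+\gamma$, it follows that
$$(v,x-c_S)=f(x)-(\theta_0,x)-\eta(\theta',x)-(v,c_S)\ge\gamma/2.$$
Thus $w_f=(4sv/\gamma)\oplus1$ satisfies $(w_f,\phi_n(x))\ge1$ at all such points, and also on $\mathcal E$. By (14),
$$\|w_f\|\le1+\frac1{2\delta_j}\le1+M^{1/4}\le\sqrt M.$$
Taking $u_f=w_f/\|w_f\|$ proves (ii). $\square$

**Remark 2.** Property (i) is a cap estimate of the kind that [3] derives from its volume and density assumptions, with $\beta$ in the role of dimension. It implies quasi-orthogonality: independent old points satisfy $|\kappa_n(x,y)|\le\delta$ with probability at least $1-56e^{-\beta\delta^2}$. The map (9) is piecewise affine. It changes coordinates, subtracts a cell mean, and sends an exceptional set to a single point.

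### D. Few-shot learning without assumptions on the old data

For a finite list $\mathcal Z=(z_1,\dots,z_m)$, with repetitions allowed, put
$$D(\mathcal Z)=\frac1m\Big(\sum_{i,j}\kappa_n(z_i,z_j)\Big)^{1/2}.$$
Say that $\mathcal Z$ *accepts* $x$ if
$$\frac1m\sum_{i=1}^m\kappa_n(z_i,x)-\frac\rho2D(\mathcal Z)>0. \tag{15}$$
The empty list accepts nothing. This is the prototype test of [3], with threshold $\rho/2$.

We apply it to a list selected from the examples. Start with the empty list. While some example is not accepted, append the lexicographically smallest such example. When the process stops, let $F_{new}(x)=\ell_{new}$ if the list accepts $x$, and $F_{new}(x)=F(x)$ otherwise.

**Theorem 2 (Few-shot learning).** Let $P_X$ be arbitrary, let $\phi_n,\rho,\beta$ be as constructed in Theorem 1, and let $P_Y$ satisfy Assumption 1.

(a) The above process stops after at most $12/\rho^2$ steps, almost surely, and solves Problem 1 with
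$$p_n=1-\frac{12}{\rho^2(k+1)},\qquad p_e=1-28e^{-\beta\rho^2/4}.$$

(b) If $\gamma\ge9$, a rule which uses the same features and has access to $P_X$ solves Problem 1 with
$$p_n=1-\frac2{\rho\sqrt k},\qquad p_e=1-3e^{-t/20}.$$

In particular, fix $c\in(0,1]$ and $\gamma,\varepsilon>0$, and let $t=cn$. There are $k=k(c,\gamma,\varepsilon)$ and $c'=c'(c,\gamma)>0$, independent of $n$, $P_X$ and $P_Y$, for which $p_n\ge1-\varepsilon$ and $p_e\ge1-28e^{-c'n}$.

*Proof of Theorem 2.* We combine Theorem 1 with the standard perceptron, leave-one-out and Rademacher arguments [20].

(a) Let $w_j$ be the sum of the feature vectors in the list after $j$ steps. Test (15) reads $(w_j,\phi_n(x))>\rho\|w_j\|/2$. Theorem 1(ii) gives $\|w_j\|\ge j\rho$. Each appended point fails the current test, so
$$\|w_{j+1}\|^2\le\|w_j\|^2+\rho\|w_j\|+1.$$
If $\|w_j\|\ge2/\rho$, this gives $\|w_{j+1}\|\le\|w_j\|+3\rho/4$. Otherwise $\|w_{j+1}\|\le3/\rho$. Hence $j\rho\le3/\rho+3j\rho/4$, that is, $j\le12/\rho^2$.

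Run the process on $k+1$ independent points from $P_Y$. If one of them is never appended, then removing it leaves the run unchanged, and the final list accepts it. So at most $12/\rho^2$ of the points are rejected by the list built from the other $k$. Exchangeability gives $p_n$. For every sample, Theorem 1(i) with $\delta=\rho/2$ gives $p_e$.

(b) Choose $w$ such that
$$\|w\|\le1/\rho,\qquad P_X\big((w,\phi_n)>5\big)\le3e^{-\tau},\qquad(w,\phi_n(x_i))\ge6\ \text{ for all }i.$$
By (11) and (12), the vector $w_f$ meets these requirements, so the choice is possible. Assign the new label when $(w,\phi_n(x))>5$. This gives $p_e$.

Let $\chi(a)=\min\{1,\max\{0,6-a\}\}$. The function $\chi((w,\phi_n(x)))$ vanishes on the examples and equals one on rejected points. Since $\chi$ is 1-Lipschitz, symmetrisation and contraction bound the probability of rejecting a new point by
$$\frac2{k\rho}\,\mathbb E\Big\|\sum_{i=1}^k\epsilon_i\phi_n(x_i)\Big\|\le\frac2{\rho\sqrt k},$$
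where the $\epsilon_i$ are independent random signs. $\square$

**Remark 3.** For $\gamma\ge3$ and fixed $p_n$, the number of examples is $O\big((n/t)^2\ln^3(2n/t)\big)$. The bound on $p_e$ in (a) is informative when $t$ exceeds $n^{2/3}$ by a logarithmic factor, while (b) applies throughout the range of $t$. Since nothing is assumed about the spread of $P_Y$, our $p_n$ approaches one as $k$ grows. Under the stronger hypotheses of [3], it does so as the dimension grows.

### E. Limits of few-shot learning

**Theorem 3 (Necessity).**

(a) Let $P_X$ be the standard Gaussian measure, let $\gamma=3$, and let $1\le k\le\frac12\lfloor n/(512t)\rfloor$. For every learning algorithm there is a $P_Y$ satisfying Assumption 1 for which $p_n+p_e\le5/3$.

(b) There is a $P_X$ with the following property. For every algorithm using $k\le\frac12\lfloor n/2\rfloor$ examples, there is a $P_Y$ for which $p_n+p_e\le3/2$, although some affine $f$ satisfies $0\le f<1$ almost surely under $P_X$ and $f=1$ almost surely under $P_Y$.

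(c) Let $t=n/300$ and $\gamma=3$. There is a $P_X$ such that any affine map into a Hilbert space which, on the support of $P_X$, has norm at most one and satisfies (i) and (ii) of Theorem 1 must have
$$\rho\le25/\sqrt\beta+10/\sqrt n.$$

*Proof of Theorem 3.* For (a) and (b), let $P_Y$ be uniform on $m\ge2k$ independent points $z_1,\dots,z_m$ drawn from $P_X$. With probability at least $1/2$, the index of a test point does not occur among the examples. The test point is then an independent draw from $P_X$. Averaged over the $z_i$, the two error probabilities of any algorithm therefore sum to at least $1/2$.

(a) Take $m=\lfloor n/(512t)\rfloor$ and $w=\sum_iz_i$. By Chebyshev's inequality, $\|w\|^2\le2mn$ and $(w,z_i)\ge n/2$ for all $i$, except with probability at most $(4m(m+1)+2)/n<0.01$.

On this event, $f(x)=8(w,x)/n$ is at least $4$ on the class. Its variance under $P_X$ is at most $1/(4t)$, so it is $t$-selective. Conditionally on this event, the average sum of the errors is at least $0.48>1/3$.

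(b) Let $P_X$ be the law of $(a,a^2,\dots,a^n)$, with $a$ uniform on $[0,1]$. Take $m=\lfloor n/2\rfloor$, and let $a_i$ be the parameter of $z_i$. The polynomial $1-\prod_i(a-a_i)^2$ defines the required affine function.

(c) Let $P_X$ be the law of $\xi+\zeta$, where $\xi$ is uniform on $\{-1,1\}^n$ and $\zeta$ is independent and uniform on the vectors $\pm(n/10)e_i$. For $\sigma\in\{-1,1\}^n$, let $P_\sigma$ be the law of $\sigma+\zeta$. The function $f(x)=5(\sigma,x)/n$ is at least $9/2$ under $P_\sigma$. By Hoeffding's inequality, $P_X(|f|>1)\le2e^{-n/200}\le e^{-t}$.

Let $A$ be the linear part of the affine map $\phi$. The total variance of $\phi$ under $P_X$ is $(1+n/100)\|A\|_{HS}^2\le1$. Hence $\|A\sigma\|\le10/\sqrt n$ for some $\sigma$. The means of $\phi$ under $P_\sigma$ and $P_X$ differ by $A\sigma$. By (ii) and (i),
$$\rho\le\mathbb E_{P_X}(u_f,\phi)+\frac{10}{\sqrt n}\le\int_0^\infty28e^{-\beta\delta^2}d\delta+\frac{10}{\sqrt n}\le\frac{25}{\sqrt\beta}+\frac{10}{\sqrt n}.\qquad\square$$

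**Remark 4.** In (c), Theorem 1 gives a constant $\rho$ with $\beta$ of order $n$, whereas affine maps with such a $\beta$ give only $\rho=O(n^{-1/2})$. The classes $P_\sigma$ average to $P_X$. They consist of typical old points, so outlier detection cannot account for their being learnable.

**Remark 5.** Theorem 1 does not follow from counting classes. In the affine plane over a field with $q$ elements, there are $q^2+q$ lines, each has uniform probability $1/q$, and two distinct examples identify a line. Yet two independent points on a random line coincide with probability $1/q$, and otherwise form a uniform pair of distinct points. For any map into a Hilbert unit ball, the mean over some line is therefore within $q^{-1/2}$ of the overall mean. As in (c), this forces $\rho\le25/\sqrt\beta+q^{-1/2}$.

## IV. Conclusion

The high-dimensional geometry used to explain few-shot learning can be produced, by a nonlinear feature map, from any distribution of old data. One map serves all classes that are linearly separable, with a fixed margin, from all but an exponentially small part of those data. Each such class is then learned from a number of examples independent of the dimension. The margin cannot be dropped, and the map cannot in general be affine.

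The result is an existence theorem. The construction uses full knowledge of $P_X$ and may involve exponentially many cells, and we do not claim that it can be computed efficiently. Two quantitative questions also remain open. For wide margins, the optimal number of examples for kernel rules lies between $n/t$ and $(n/t)^2$, up to logarithms. For narrow margins, we do not know whether the exponential dependence on $n/t$ and $1/\gamma$ is necessary.

## References

[1] O. Vinyals, C. Blundell, T. Lillicrap, K. Kavukcuoglu, and D. Wierstra, "Matching networks for one shot learning," NeurIPS, 2016.

[2] J. Snell, K. Swersky, and R. Zemel, "Prototypical networks for few-shot learning," NeurIPS, 2017.

[3] I. Y. Tyukin, O. Sutton, and A. N. Gorban, "Learning from few examples with nonlinear feature maps," arXiv:2203.16935, 2022.

[4] O. J. Sutton, A. N. Gorban, and I. Y. Tyukin, "Towards a mathematical understanding of learning from few examples with nonlinear feature maps," arXiv:2211.03607, 2022.

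[5] O. J. Sutton, Q. Zhou, A. N. Gorban, and I. Y. Tyukin, "Relative intrinsic dimensionality is intrinsic to learning," arXiv:2311.07579, 2023.

[6] A. N. Gorban, B. Grechuk, E. M. Mirkes, S. V. Stasenko, and I. Y. Tyukin, "High-dimensional separability for one- and few-shot learning," arXiv:2106.15416, 2021.

[7] B. Grechuk, A. N. Gorban, E. Mirkes, and I. Y. Tyukin, "One-shot separation theorems," arXiv:2612.31976, 2026.

[8] S. Ben-David, N. Eiron, and H. U. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *J. Mach. Learn. Res.*, vol. 3, 2002.

[9] H. Hatami, K. Hosseini, and S. Lovett, "Sign rank vs discrepancy," Computational Complexity Conference, 2020.

[10] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Inform. and Comput.*, vol. 161, 2000.

[11] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

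[12] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: optimal bounds up to polylog," arXiv:2510.20511.

[13] P. Bizeul, "Optimal $MM^*$ bounds for convex bodies," arXiv:2607.29458, 2026.

[14] G. Paouris and R. Pathak, "Optimal mean width and metric entropy estimates for convex bodies," arXiv:2607.29522, 2026.

[15] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[16] A. Andoni and I. Razenshteyn, "Optimal data-dependent hashing for approximate near neighbors," STOC, 2015.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[19] E. H. Lieb, "Convex trace functions and the Wigner–Yanase–Dyson conjecture," *Adv. Math.*, vol. 11, 1973.

[20] M. Mohri, A. Rostamizadeh, and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
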